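\documentclass[onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\md}{\,\mathrm{d}}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\newcommand{\rem}{\medskip\noindent{\em Remark:\ }}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}

\title{\LARGE On Erlang's Loss Formula with Interference: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver is offered a Poisson stream of packets of equal duration. It locks
on to a packet only when idle, and the packets it misses still interfere.
B{\l}aszczyszyn and Radunovi\'c found an exact Erlang-type formula for the
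fraction of packets correctly received, assuming independent Rayleigh fading
and a threshold on the SINR with time-averaged interference.

We give a short proof of their formula. We look at the receiver one packet
length before a given arrival, when the whole past enters through a single
number whose law takes three lines to find. One application of the Poisson
product formula then gives the result. Neveu's exchange formula, stopping sets
and the strong Markov property, used in the original proof, are not needed.
\end{abstract}

\section{Introduction}

In this paper we revisit the {\em M/D/1/1 loss system with interference},
introduced by B{\l}aszczyszyn and Radunovi\'c~\cite{BR06} to describe a
cluster-head that listens to transmit-only sensors. Packets of fixed duration
arrive as a Poisson process. A packet is delivered if it {\em finds the
receiver idle} and {\em passes a test on its
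signal-to-interference-and-noise ratio} (SINR). The main theorem
of~\cite{BR06}, on which the rest of that paper is built, gives the frequency
of delivered packets under Rayleigh fading (Proposition~A.4, extended in
Corollaries~A.5 and~A.6).

The difficulty is that the two requirements are dependent, since finding the
receiver idle says something about the packets still in the air. The proof
in~\cite{BR06} conditions on idleness and goes back to the {\em random} moment
when the last reception ended. It quotes Erlang's loss formula and finds the
law of that moment by Neveu's exchange formula between two Palm probabilities.
It then constructs a stopping set and applies the strong Markov property, in
order to identify the interferers as a doubly stochastic Poisson process.
Finally it computes the Laplace transforms of two shot-noise terms.

We go back by a {\em fixed} time instead, namely one packet length, and do not
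condition on idleness. Earlier arrivals cannot overlap our packet. They matter
only through the time $R$ for which the receiver will remain busy, and $R$ is
independent of all later arrivals. Our packet is accepted exactly when nothing
arrives between the end of this busy time and its own arrival. Acceptance thus
becomes one more factor in a product over Poisson points. The law of $R$ is an
atom plus a uniform part, and these give the two terms of the formula.

\paragraph*{Related work}
The model and the formula are due to~\cite{BR06}, whose proof is the only one
we know. The formula is used again in~\cite{BR08}, which we know only through
the summary in~\cite[Section~6.3]{BM18}. Time-averaged interference in
non-slotted Aloha is studied in~\cite{BM10}. For gateways with several
demodulators, \cite{SRNP19} multiplies the probabilities of the two
requirements, leaving their dependence aside.

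Our ingredients are classical. The accepted packets are the registrations of a
type~I counter~\cite{Feller}, and Lemma~\ref{l.R}, which we prove, is the
familiar equilibrium law of its remaining dead time. The passage from an
exponential signal to a Laplace transform is standard; see~\cite{BBM06}
and~\cite{BR06}. What we contribute is the choice of the moment at which to cut
the input, and the resulting proof.

Section~\ref{s.assumptions} fixes the model and recalls two textbook facts.
The proof occupies Section~\ref{ss.proof}, and Section~\ref{ss.plane} deduces
the spatial formula and its bounds. The Appendix, which the proof does not
use, recovers the admission policies that are optimal for these bounds.

\section{System assumptions}\label{s.assumptions}

\subsection{Events and traffic}

Packets of duration $B$ arrive at the points $T_n$ of a Poisson process on
$\mathbb R$ of rate $\lambda\in(0,\infty)$. Put $a=\lambda B$. Packet $n$
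carries a mean power $P_n\ge0$, a fading $H_n$ and a noise power $W_n\ge0$.
These marks form three independent i.i.d.\ sequences, independent of the
arrival times, with generic elements $P,H,W$. The fading is exponential with
mean~1. The laws of $P$ and $W$ are arbitrary; in particular the noise may be
constant. We call the marked process $\Phi$.

There may also be an external interference $J(t)\in[0,\infty]$, a measurable,
stationary and ergodic process independent of $\Phi$. Let $\calL_W$ and
$\calL_{J_B}$ be the Laplace transforms of $W$ and of
$J_B=B^{-1}\int_0^BJ(t)\md t$.

\subsection{Reception}

A packet that finds the receiver idle is {\em accepted} and keeps it busy for
time $B$. Other packets are rejected, but all packets interfere. Given a
threshold $\gamma>0$, an accepted packet $n$ is {\em correctly received} if
$P_n>0$ and
\begin{equation}\label{e.SINR}
P_nH_n\ \ge\ \gamma\biggl(W_n+\frac1B\int_{T_n}^{T_n+B}J(t)\md t
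+\sum_{i\ne n}P_iH_i\Bigl(1-\frac{|T_i-T_n|}{B}\Bigr)^{\!+}\biggr).
\end{equation}
The sum is the power of the other packets, averaged over the reception.

A packet that follows a gap longer than $B$ is accepted whatever happened
before, and such gaps occur arbitrarily far in the past and in the future.
Hence the state of the receiver is a well-defined function of the earlier
arrival times, commuting with time shifts. For the same reason, adding a packet
at time $0$ or starting the system empty changes finitely many outcomes. Such
changes do not affect long-run frequencies.

\subsection{Performance metrics}

Our metric is the long-run fraction of packets that are correctly received. A
{\em test packet} is a packet added to $\Phi$ at a fixed time, with independent
marks. We use two standard facts, both of which are also used in~\cite{BR06}.

\begin{itemize}
\item[(F1)] {\em Product formula}~\cite[Chapters~3 and~5]{LP}. A Poisson
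process with intensity measure $\mu$ has independent restrictions to disjoint
sets, and $\EE\prod_z u(z)=\exp\bigl(-\int(1-u)\md\mu\bigr)$ for measurable
$0\le u\le1$, the product being over its points. With independent marks, $u$
may depend on the mark and is replaced on the right by its mean.

\item[(F2)] {\em Test packets give frequencies.} Consider a property of packets
defined from $(\Phi,J)$ by a measurable, shift-invariant rule, and let $q$ be
the probability that a test packet has it. Packets with this property arrive at
mean rate $\lambda q$ (the Slivnyak--Mecke formula~\cite[Chapter~4]{LP}). Their
fraction among packets $1,\dots,N$ tends to $q$ almost surely. This is the
ergodic theorem~\cite[Chapter~12]{DVJ}, which applies because $\Phi$ is mixing
and $J$ is ergodic and independent of it.
\end{itemize}

\section{Analysis}\label{s.analysis}

\subsection{The loss system with interference}\label{ss.proof}

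In this subsection $B$ is the unit of time, so packets have length $1$ and
arrive at rate $a$. Let $R\in[0,1)$ be the busy time that remains at time $0$
from packets arriving before $0$, with $R=0$ if the receiver is idle.

\begin{Lem}\label{l.R}
The law of $R$ has an atom $1/(1+a)$ at $0$ and constant density $a/(1+a)$
on $(0,1)$.
\end{Lem}

\begin{IEEEproof}
Let $p=\PP\{R=0\}$, the probability that a test packet is accepted. For
$0\le r\le1$, we have $R>r$ exactly when some packet is accepted in $(r-1,0)$.
There is at most one such packet, so $\PP\{R>r\}$ is their mean number, which
is $ap(1-r)$ by (F2). Taking $r=0$ gives $1-p=ap$.
\end{IEEEproof}

For $\xi>0$ put $g(t)=\EE[e^{-\xi PHt}]=\EE[1/(1+\xi Pt)]$ and
$$
G(r)=\int_0^r g(t)\md t=\EE\Bigl[\frac{\log(1+\xi Pr)}{\xi P}\Bigr],
$$
where the ratio is read as $r$ if $P=0$. The two functions that appear
in~\cite{BR06} are
$$
\calL_1(\xi)=e^{-a+aG(1)},\qquad
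\calL_2(\xi)=e^{-a}\Bigl(1+a\int_0^1e^{aG(r)}\md r\Bigr).
$$

\begin{Th}[B{\l}aszczyszyn and Radunovi\'c]\label{t.main}
Under the assumptions of Section~\ref{s.assumptions}, a test packet of mean
power $y>0$ is accepted with probability $1/(1+a)$. It is accepted and
correctly received with probability
\begin{equation}\label{e.main}
\pi(y)=\frac{\calL_W(\xi)\,\calL_{J_B}(\xi)\,\calL_1(\xi)\,\calL_2(\xi)}{1+a},
\qquad \xi=\gamma/y.
\end{equation}
The fraction of correctly received packets among packets $1,\dots,N$ converges
almost surely to $\EE[\pi(P)]$, where $\pi(0)=0$.
\end{Th}

\begin{IEEEproof}
The first claim is in Lemma~\ref{l.R}, and the last follows
from~\eqref{e.main} by (F2). To prove~\eqref{e.main}, put the test packet at
time~$1$. It overlaps only packets with $T_i\in(0,2)$, and their weights
in~\eqref{e.SINR} are $v(T_i)$, where $v(t)=\min(t,2-t)$.

{\em The test packet is accepted if and only if nothing arrives in $[R,1)$.}
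Indeed, the receiver is free at time $R$. The first arrival in $[R,1)$, if
there is one, is accepted and keeps it busy past time~$1$. (We ignore the null
event of an arrival exactly at $0$.)

The test packet's fading exceeds any $z\ge0$ with probability $e^{-z}$.
Averaging over this fading, and then over the independent noise and external
interference, we get
$$
\pi(y)=\calL_W(\xi)\,\calL_{J_B}(\xi)\;
\EE\prod_{0<T_i<2}\ind\{T_i\notin[R,1)\}\,e^{-\xi P_iH_iv(T_i)}.
$$
Since $R$ depends only on arrivals before $0$, it is independent of the marked
arrivals in $(0,2)$. Given $R=r$, the factor of a packet arriving at time $t$
has mean
$$
g(t)\ \text{ on }(0,r),\qquad 0\ \text{ on }[r,1),\qquad
g(2-t)\ \text{ on }[1,2).
$$
By (F1), the product therefore has conditional mean
$$
e^{-2a+aG(r)+aG(1)}=\calL_1(\xi)\,e^{-a+aG(r)}.
$$
By Lemma~\ref{l.R}, $\EE[e^{-a+aG(R)}]=\calL_2(\xi)/(1+a)$.
\end{IEEEproof}

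With $J=0$ this is Proposition~A.4 of~\cite{BR06}, and with general $J$ it is
Corollary~A.5.

\rem In~\cite{BR06} the noise is described as a random variable independent of
the input. If one value $W$, independent of $(\Phi,J)$, serves for all packets,
the proof of~\eqref{e.main} is unchanged. Conditioning on $W$ shows that the
frequency still converges almost surely. Its limit has $e^{-\xi W}$ in place of
$\calL_W(\xi)$, so it is in general random, with mean $\EE[\pi(P)]$.

\rem The description of the interferers in~\cite[Proposition~A.2]{BR06} is a
by-product, for any law of the marks. Given $R=r$, acceptance has probability
$e^{-a(1-r)}$ and leaves a Poisson process on $(0,r)\cup[1,2)$. Multiplying the
law in Lemma~\ref{l.R} by this probability shows that, given acceptance, $1-R$
is an exponential variable of rate $a$ capped at~$1$.

\subsection{Sensors on the plane}\label{ss.plane}

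Now let emissions form a space-time Poisson process with intensity
$\Lambda_s(\mathrm dx)\,\lambda_e\md t$, where $\Lambda_s$ is a $\sigma$-finite
measure on the plane. Fixed sensors correspond to an atomic $\Lambda_s$. A
packet from $x$ has mean power $\bar PL(x)>0$, with fading and noise as before.
It is {\em admissible} with probability $d(x)$, independently of everything
else. The receiver ignores the other packets, but they interfere. Assume that
$\lambda=\lambda_e\int d(x)\,\Lambda_s(\mathrm dx)$ is positive and finite, and
put
$$
\gamma_x=\frac{\gamma}{\bar PL(x)},\qquad
\ell(x,r)=\frac{\log(1+\xi\bar PL(x)r)}{\xi\bar PL(x)}.
$$

\begin{Cor}\label{c.plane}
Packets from a Borel set $A$ are correctly received at the almost sure
long-run rate
$$
\frac{\lambda_e}{1+\lambda B}\int_A d(x)\,p_{rec}(x)\,\Lambda_s(\mathrm dx),
\qquad p_{rec}(x)=(\calL_W\calL_{J_B}\calL_1\calL_2)(\gamma_x),
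$$
where
$$
aG(r)=\lambda_eB\!\int d(x)\,\ell(x,r)\,\Lambda_s(\mathrm dx),\qquad
\calL_{J_B}(\xi)=\exp\Bigl(-2\lambda_eB\!\int(1-d(x))(1-\ell(x,1))\,
\Lambda_s(\mathrm dx)\Bigr).
$$
\end{Cor}

\begin{IEEEproof}
Admissible and non-admissible packets form independent Poisson processes. Take
the former as $\Phi$, with the location as an extra mark of law
$\lambda_ed(x)\Lambda_s(\mathrm dx)/\lambda$; this gives $aG$. The total power
of the latter is a stationary ergodic process $J$. Its transform $\calL_{J_B}$
follows from (F1), since
$\int_0^2(1+\xi\bar PL(x)v(t))^{-1}\md t=2\ell(x,1)$. Now
apply~\eqref{e.main} and (F2) to the property of being emitted from $A$ and
correctly received.
\end{IEEEproof}

The next bounds, also from~\cite{BR06}, involve only the function
$\calL(\xi)=\exp\bigl(-\lambda_eB\int(1-\ell(x,1))\,\Lambda_s(\mathrm dx)\bigr)$,
which does not depend on $d$.

\begin{Cor}\label{c.bounds}
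We have $(\calL_W\calL^2)(\gamma_x)\le p_{rec}(x)\le(\calL_W\calL)(\gamma_x)$.
\end{Cor}

\begin{IEEEproof}
Since $0\le g\le1$,
$$
e^{aG(1)}=1+a\int_0^1g(r)e^{aG(r)}\md r\le1+a\int_0^1e^{aG(r)}\md r\le e^a,
$$
that is, $\calL_1\le\calL_2\le1$. It remains to note that
$\calL=\calL_1\sqrt{\calL_{J_B}}$ and $\calL_{J_B}\le1$.
\end{IEEEproof}

\section{Concluding remarks}

The proof uses the constant packet length in two ways: arrivals before time $0$
cannot overlap the test packet, and a packet accepted in $(0,1)$ must block it.
We make no claim for packets of unequal lengths, or for receivers that can
follow several packets at once. Exponential fading is essential only for the
test packet. For another fading law of the interferers, keep the definition
$g(t)=\EE[e^{-\xi PHt}]$, and the proof of~\eqref{e.main} goes through as
written.

\section*{Appendix: Optimal admission policies}
\setcounter{section}{1}\setcounter{Th}{0}\setcounter{equation}{0}
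\renewcommand{\theTh}{A.\arabic{Th}}
\renewcommand{\theequation}{A.\arabic{equation}}

As in~\cite{BR06}, we optimize the two bounds of Corollary~\ref{c.bounds},
not the exact density of received packets. Let $q(x)$ be either bound. Let
$\Lambda_s$ have a positive integrable density $\lambda_s$ on a compact domain
of positive area, and let $D>0$ be a continuous weight on this domain. A
policy $d$ gives the density
$$
\rho_d(x)=\frac{\lambda_e\lambda_s(x)d(x)q(x)}{1+\lambda B},\qquad
\lambda=\lambda_e\int d(x)\lambda_s(x)\md x .
$$
The optimal values below are thus guaranteed for the exact density when $q$ is
the lower bound, and cannot be exceeded when $q$ is the upper bound. Policies
that agree almost everywhere are identified.

Call $d$ {\em max-min fair} if, for every level $b$, no policy increases
$\rho_d$ on a non-null part of $\{\rho_d/D\le b\}$ without decreasing it on
another non-null part of that set. Put
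$M=\operatorname{ess\,sup}D/(\lambda_sq)$ and $I=\int D/q\md x$.

\begin{Prop}
A max-min fair policy exists if and only if $M<\infty$. It is then
$d^*=D/(M\lambda_sq)$, and $\rho_{d^*}=cD$ with $c=1/(M/\lambda_e+BI)$.
\end{Prop}

\begin{IEEEproof}
Every policy satisfies
\begin{equation}\label{e.budget}
\frac{\rho_d(x)}{\lambda_e\lambda_s(x)q(x)}+B\int\frac{\rho_d}{q}\md x
=\frac{d(x)+\lambda B}{1+\lambda B}\le1 .
\end{equation}
Let $M<\infty$, so that $I\le M\int\lambda_s<\infty$. Substitution gives
$\rho_{d^*}=cD$. If $\rho_d\ge cD$, the essential supremum
of~\eqref{e.budget} gives $B\int\rho_d/q\le1-cM/\lambda_e=BcI$, whence
$\rho_d=cD$. So $d^*$ is fair.

Conversely, let $d$ be fair, and suppose that both $\{\rho_d/D\le b\}$ and its
complement are non-null. Replace $d$ by $0$ on the complement and by
$\max(d,\varepsilon)$ on the set. For small $\varepsilon>0$ this decreases
$\lambda$ and increases $\rho_d$ throughout the set, a contradiction. Hence
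$\rho_d/D$ is constant, and the constant is positive since $d=0$ is not fair.
Then $d$ is a multiple of $D/(\lambda_sq)$, so $M<\infty$ and $d=\theta d^*$
with $\theta\le1$. If $\theta<1$, then $d^*$ would do better everywhere.
\end{IEEEproof}

Threshold rules for single-server loss systems go back at least to Lippman and
Ross~\cite{LR}, and the next proof is Dinkelbach's device for maximizing a
ratio~\cite{Dinkelbach}.

\begin{Prop}
The maximum of $U(d)=\int\rho_d/D\md x$ is the unique root $u$ of
$u=\lambda_e\int(q/D-Bu)^+\lambda_s\md x$. It is attained by
$d=\ind\{q/D>Bu\}$.
\end{Prop}

\begin{IEEEproof}
The right-hand side of the equation is continuous and nonincreasing in $u$,
and positive at $0$, so there is a unique root. For every policy,
$$
(1+\lambda B)(U(d)-u)=\lambda_e\int d\,(q/D-Bu)\,\lambda_s\md x-u\le0,
$$
with equality for the stated one.
\end{IEEEproof}

\rem In~\cite{BR06} the threshold is applied to $\lambda_sq/D$. This agrees
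with the above for constant $\lambda_s$. In general, the equality case of the
last display shows that the factor $\lambda_s$ has to be dropped.

\end{document}
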